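# Sharp bounds for summation methods in a control problem with delay

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix $\varphi\in L^2(-1,0)$ and take the scalar equation
$$\dot x(t)=x(t-1)+\int_{-1}^0x(t+\tau)\varphi(\tau)\,d\tau+u(t),\qquad t>0.\tag{1.1}$$
Its initial state is $\vec x=(\xi,x_0)\in\mathcal M=\mathbb C\times L^2(-1,0)$, where $x(0)=\xi$ and $x=x_0$ on $(-1,0)$. For $T>1$, let $U_T\vec x$ be the control of least $L^2(0,T)$ norm for which $x$ vanishes on $(T-1,T)$.

The free equation has solutions $e^{i\lambda_kt}$ with $\lambda_k=2\pi k+i\log|k|+O(1)$. They give a formal series for $\vec x$ and, after applying $U_T$ termwise, one for the optimal control. Banks and Manitius [2] proved pointwise convergence of such projection series on interior intervals. Barkhayev and Lyubarskii [3], adapting a method of Belov and Lyubarskii [4], found finitely supported weights that make both series converge in norm.

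We determine how economical such weights can be. Suppose that they keep the terms with $|k|\le N$, discard those with $|k|>M$, and are arbitrary complex numbers in between.

* **The state.** For large $N$ and all $M\ge N$, the least norm of the summation operator has exact order
$$\frac{N^\gamma}{\sqrt{1+\gamma(1-\gamma)\log N}},\qquad \gamma=\frac4\pi\arctan\sqrt{\frac NM}.$$
So all states can be recovered precisely when $M\gtrsim N\log^2N$. The choice $M=3N$, which is ample for the classical de la Vallée Poussin means, forces growth $N^{2/3}/\sqrt{\log N}$.

* **The control.** For $1<T<2$, all optimal controls can be recovered precisely when
$$M-N\ \ge\ \frac1\pi\cot\frac{\pi(T-1)}2\,\log N-O(\log^{1/3}N).$$

* **Approximate weights.** Allow the first weights to differ from $1$ by $\eta\le1/2$, as those of [3] do. Then the least $M$ compatible with bounded operators on $\mathcal M$ has order $N\log N\cdot\min(\log\frac1\eta,\log N)$.

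For fixed $\eta$, the last result shows that the method of [3], with suitable parameters, is optimal up to an arbitrarily slowly growing factor. Its dependence on the accuracy can be improved from $1/\eta$ to $\log(1/\eta)$.

The reduction to Hardy spaces in Sections 2 and 3 follows known ideas: model spaces as used in [4] and [7], the functional model of Verduyn Lunel and Yakubovich [9] for neutral equations, and Sarason's interpolation theorem [8]. The new part is the two-sided solution of the resulting extremal problems. We know of no earlier lower bounds of this kind for (1.1). Standard facts on Hardy spaces and delay equations can be found in [5] and [6].

Implied constants may depend on $\varphi$ and $T$, but not on $N$, $M$, $\eta$ or the weights. We write $\mathcal H^p$ for the Hardy spaces in $\mathbb C_+$.

## 2. The homogeneous problem

For $u=0$, equation (1.1) defines a semigroup $e^{At}$ on $\mathcal M$, where
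$$A(v(0),v)=\Big(v(-1)+\int_{-1}^0v\varphi,\ v'\Big),\qquad \mathcal D_A=\{(v(0),v):v\in W^{1,2}(-1,0)\}.$$
The spectrum of $A$ is $i\Lambda$, where $\Lambda$ is the zero set of
$$D(z)=-iz+e^{-iz}+\int_{-1}^0e^{iz\tau}\varphi(\tau)\,d\tau .$$
Put $\vec e_z=(1,e^{iz\tau})$, and let $P_\lambda$ be the Riesz projection at $i\lambda$. At a simple zero, $P_\lambda\vec x$ is the multiple of $\vec e_\lambda$ in the formal series of $\vec x$.

We have $D(z)=-iz+O(1)$ in the lower half-plane, and $e^{iz}D(z)=1-ize^{iz}+o(1)$ as $z\to\infty$ in the upper one. By Rouché's theorem, $\Lambda$ consists of a finite exceptional set and the simple zeros
$$\lambda_k=2\pi k-\tfrac\pi2\operatorname{sgn}k+i\log(2\pi|k|)+o(1),\qquad |k|>k_0.\tag{2.1}$$
The exceptional zeros may be multiple and may lie anywhere. Put $\Lambda_N=\Lambda\setminus\{\lambda_k:|k|>N\}$.

Choose $\sigma\ge1$ with $\|e^{At}\|\lesssim e^{(\sigma-1)t}$, and set
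$$G(z)=\frac{e^{iz}D(z-i\sigma)}{z+i},\qquad \mu_k=\lambda_k+i\sigma .$$
The zeros of $G$ lie in $\operatorname{Im}z\ge1$. Let $B$ be their Blaschke product, with multiplicities.

**Lemma 2.1.** *We have $|G|\asymp|B|$ in $\mathbb C_+$, and $|B'(\mu_k)|\asymp1/|k|$. For a suitable $C$,*
$$|B(z)|\asymp 1/|z|\quad\text{if } |z|\ge C,\ e^{\operatorname{Im}z}\ge C|z|.\tag{2.2}$$

*Proof.* Write
$$(z+i)G(z)=e^{-\sigma}-(iz+\sigma)e^{iz}+\int_{-1}^0e^{iz(1+\tau)+\sigma\tau}\varphi(\tau)\,d\tau.\tag{2.3}$$
The integral and its derivative tend to zero at infinity in $\overline{\mathbb C_+}$. So $G$ is bounded in $\mathbb C_+$, satisfies (2.2), and has modulus $\asymp1$ on $\mathbb R$. As $G$ is analytic across $\mathbb R$, its singular factor is $e^{icz}$. The estimate $|G(iy)|\asymp1/y$ for large $y$ gives $c=0$. Hence $|G|\asymp|B|$. Finally, the derivative of (2.3) at $\mu_k$ is $-ie^{-\sigma}+o(1)$. ∎

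On $(0,1)$ the free equation reads
$$\dot x(t)-\int_0^t\varphi(s-t)x(s)\,ds=x_0(t-1)+\int_{t-1}^0\varphi(s-t)x_0(s)\,ds=:(\mathcal Kx_0)(t).\tag{2.4}$$
Up to a translation, $\mathcal K$ is the identity plus a Volterra operator. It is therefore an isomorphism of $L^2(-1,0)$ onto $L^2(0,1)$.

To $\vec x,\vec y\in\mathcal M$ we attach the functions
$$X(z)=e^{iz}\Big(\xi+\int_0^1e^{-(iz+\sigma)t}(\mathcal Kx_0)(t)\,dt\Big),\qquad Y(z)=e^{iz}\langle\vec e_{z-i\sigma},\vec y\rangle .$$
Each of them ranges over the whole space
$$\mathcal P=\Big\{ce^{iz}+\int_0^1e^{izt}\psi(t)\,dt\Big\},\qquad\text{normed by }(|c|^2+\|\psi\|_2^2)^{1/2},$$
and $\|X\|\asymp\|\vec x\|$, $\|Y\|\asymp\|\vec y\|$.

The equation $(s-A)(v(0),v)=\vec x$ gives $v(\tau)=e^{s\tau}v(0)+\int_\tau^0e^{s(\tau-t)}x_0(t)\,dt$. With $s=iz+\sigma$, its first component becomes $-D(z-i\sigma)v(0)=e^{-iz}X(z)$. Thus
$$\langle(iz+\sigma-A)^{-1}\vec x,\vec y\rangle=-\frac{e^{-iz}X(z)Y(z)}{(z+i)G(z)}+\text{an entire function}.\tag{2.5}$$

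The root vectors of $A$ are complete. Indeed, if $\vec y$ is orthogonal to them, then $Y/G\in\mathcal H^\infty$. The entire function $\langle\vec e_z,\vec y\rangle/D(z)$ then tends to zero at infinity, so $\vec y=0$.

**Lemma 2.2.** *Every $f\in\mathcal P$ agrees on the zeros of $B$, with multiplicities, with some $f_1\in\mathcal H^2$ such that $\|f_1\|\lesssim\|f\|$. The same holds with the two spaces interchanged.*

*Proof.* By (2.3), $e^{iz}-iG\in\mathcal H^2$. This gives the first claim.

For the second, let $f(z)=\int_0^\infty e^{izt}\psi(t)\,dt$. Denote by $x(t)$ the free solution with initial state $\vec x$. The functional
$$\vec x\mapsto\int_{-1}^\infty x(t)e^{-\sigma t}\psi(t+1)\,dt$$
has norm $\lesssim\|\psi\|_2$. Write it as $\langle\vec x,\vec y\rangle$ and apply it to the solutions $t^je^{i\lambda t}$, with $j$ less than the multiplicity of $\lambda$. We find that $Y$ agrees with $f$ at $\lambda+i\sigma$ to the required order. ∎

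## 3. Structure of the summation operators

For finitely supported $w:\Lambda\to\mathbb C$ put
$$S_w=\sum_{\lambda\in\Lambda}w(\lambda)P_\lambda .$$
The weighted series for the control is $U_TS_w\vec x$. To treat states and controls together, **we let $U_1$ denote the identity on $\mathcal M$**. Put $\delta=T-1$.

**Lemma 3.1.** *For $T\ge1$ the map $U_T$ is linear, and $\|U_T\vec x\|\asymp\|(A-\sigma-1)e^{AT}\vec x\|$.*

*Proof.* On $\mathcal D_A$, the norm $\|(A-\sigma-1)\,\cdot\,\|$ is equivalent to the $W^{1,2}$ norm. By (2.4) and the unique solvability of Volterra equations, $e^A$ is an isomorphism of $\mathcal M$ onto $\mathcal D_A$. This settles $T=1$.

For $T>1$, let $C_Tu$ be the state reached from zero at time $T$. The operator $C_T:L^2(0,T)\to\mathcal D_A$ is bounded. It is also onto (compare [1]): extend a given $W^{1,2}$ function on $[T-1,T]$ to one on $[-1,T]$ vanishing on $[-1,0]$, and read $u$ from (1.1). Now $U_T\vec x$ is the solution of $C_Tu=-e^{AT}\vec x$ orthogonal to $\ker C_T$, and the open mapping theorem applies. ∎

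**Proposition 3.2.** *For $T\ge1$, the norm $\|U_TS_w\|$ is comparable to the norm on $\mathcal H^1$ of the functional*
$$\Psi_w(F)=\sum_\lambda w(\lambda)\operatorname*{res}_{z=\lambda+i\sigma}\frac{e^{i\delta z}F(z)}{B(z)} .$$

*Proof.* Taking residues in (2.5) gives
$$\langle(A-\sigma-1)e^{AT}S_w\vec x,\vec y\rangle=e^{\sigma T}\sum_\lambda w(\lambda)\operatorname*{res}_{z=\lambda+i\sigma}\frac{e^{i\delta z}XY}{G}.$$
By Lemma 2.2, the norm of this form changes by a bounded factor if $X$ and $Y$ range over $\mathcal H^2$ instead of $\mathcal P$. Products of two elements of the unit ball of $\mathcal H^2$ fill the unit ball of $\mathcal H^1$. It remains to use Lemmas 2.1 and 3.1. ∎

**Corollary 3.3.** $\ \|S_w\|\asymp\inf\{\|W\|_\infty: W\in\mathcal H^\infty,\ W(\lambda+i\sigma)=w(\lambda)\text{ for all }\lambda\in\Lambda\}$.

*Proof.* Take $\delta=0$. If $W$ interpolates $w$, then $W/B$ is a bounded analytic function divided by a finite Blaschke product. So the residues of $WF/B$ add up to $\frac1{2\pi i}\int_{\mathbb R}WF/B$. This sum differs from $\Psi_w(F)$ only at the finitely many multiple zeros, by $O(\|W\|_\infty\|F\|_1)$.

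Conversely, write $\Psi_w(F)=\frac1{2\pi i}\int_{\mathbb R}WF/B$ with $W\in L^\infty$ and $\|W\|_\infty=2\pi\|\Psi_w\|$. Since $\Psi_w$ vanishes on $B\mathcal H^1$, we have $W\in\mathcal H^\infty$. Testing with $F=B/((z-\lambda-i\sigma)(z+i))$ gives $W(\lambda+i\sigma)=w(\lambda)$. ∎

## 4. Bounds for summation methods

### 4.1. Formulation of the results

For $M\ge N$, let $\mathcal W(N,M)$ consist of the weights equal to $1$ on $\Lambda_N$ and to $0$ outside $\Lambda_M$. Define
$$\mathcal L_T(N,M)=\inf_{w\in\mathcal W(N,M)}\|U_TS_w\| .$$
This quantity is nonincreasing in $M$. By our convention, $\mathcal L_1$ refers to the series for the state.

**Theorem 4.1.** *For all sufficiently large $N$ and all $M\ge N$,*
$$\mathcal L_1(N,M)\asymp\frac{N^\gamma}{\sqrt{1+\gamma(1-\gamma)\log N}},\qquad\gamma=\frac4\pi\arctan\sqrt{\frac NM}.\tag{4.1}$$

For $1<T<2$ and $s>0$, put
$$s_T=\frac1\pi\cot\frac{\pi\delta}2,\qquad\beta(s)=\int_0^\infty\Big(\frac1\pi\arctan\frac{y+1}{\pi s}-\frac1\pi\arctan\frac{y-1}{\pi s}-\delta\Big)_+dy .$$

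**Theorem 4.2.** *Fix $1<T<2$ and $s_0>0$. If $N$ is sufficiently large and $s=(M-N)/\log N\ge s_0$, then*
$$\mathcal L_T(N,M)\asymp\frac{N^{\beta(s)}}{\sqrt{1+\beta(s)\log N}},\qquad\beta(s)\asymp(s_T-s)_+^{3/2}.\tag{4.2}$$
*Here the constants may also depend on $s_0$.*

**Corollary 4.3.** *Let $N_n\to\infty$ and $M_n\ge N_n$.*

*(i) Weights $w_n\in\mathcal W(N_n,M_n)$ with $S_{w_n}\vec x\to\vec x$ for every $\vec x\in\mathcal M$ exist if and only if*
$$\liminf_{n\to\infty}\frac{M_n}{N_n\log^2N_n}>0 .$$

*(ii) Let $1<T<2$. Weights $w_n\in\mathcal W(N_n,M_n)$ with $U_TS_{w_n}\vec x\to U_T\vec x$ in $L^2(0,T)$ for every $\vec x\in\mathcal M$ exist if and only if*
$$\liminf_{n\to\infty}\frac{M_n-N_n-s_T\log N_n}{\log^{1/3}N_n}>-\infty .$$

*Proof.* Convergence holds on the dense span of the root vectors. By the Banach–Steinhaus theorem, suitable weights exist exactly when $\mathcal L_T(N_n,M_n)$ is bounded. This means $\gamma\log N=O(1)$ in case (i), and $(s_T-s)_+^{3/2}\log N=O(1)$ in case (ii). In the latter case, values $s<s_T/2$ are excluded by monotonicity in $M$. ∎

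The next theorem covers weights which only approximate $1$.

**Theorem 4.4.** *Let $0\le\eta\le1/2$ and $\ell=\min(\log\frac1\eta,\log N)$. Consider the conditions*
$$|w-1|\le\eta\ \text{ on }\Lambda_N,\qquad w=0\ \text{ outside }\Lambda_M,\qquad\|S_w\|\le K.\tag{4.3}$$

*(i) For every $K$ there are $c_K>0$ and $N_K$ such that (4.3) with $N\ge N_K$ implies $M\ge c_K\,\ell N\log N$.*

*(ii) There are $C$ and $K$ such that, for all large $N$ and all $\eta$, some $w$ satisfies (4.3) with $M\le C\ell N\log N$.*

### 4.2. Preliminary estimates

From now on $N$ is large and $L=\log N$. We use Carleson's embedding theorem [5, Ch. II]: if a positive measure $\nu$ on $\mathbb C_+$ satisfies $\nu(I\times(0,|I|))\lesssim|I|$ for all intervals $I$, then $\int|F|\,d\nu\lesssim\|F\|_1$ on $\mathcal H^1$. It applies uniformly to arc length on vertical segments and on semicircles centred at $0$. It also applies to the counting measure of $\{\mu_k\}$.

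The last fact, with Lemma 2.1 and Proposition 3.2, gives the upper bound in
$$1\lesssim\mathcal L_T(N,M)\le\mathcal L_T(N,N)\lesssim1+N^{2-T}.\tag{4.4}$$
The lower bound follows by testing on a fixed eigenvector. In particular, our question arises only for $T<2$.

Let $B_{N,M}$ be the product $B$ with the zeros $\mu_k$, $N<|k|\le M$, removed. Put $\Theta(z)=e^{i\delta z}/B_{N,M}(z)$.

**Lemma 4.5.** *Let a simple closed contour $\Gamma\subset\overline{\mathbb C_+}$ enclose $\Lambda_N+i\sigma$ and leave outside all $\mu_k$ with $|k|>M$. Then*
$$\mathcal L_T(N,M)\asymp\sup\Big|\int_\Gamma\Theta F\,dz\Big|,$$
*where $F$ runs over the functions in the unit ball of $\mathcal H^1$ that are analytic across $\mathbb R$.*

*Proof.* By Proposition 3.2, we are estimating the distance from $\Psi_w$, with $w$ the indicator of $\Lambda_N$, to the span of the evaluations at $\mu_k$, $N<|k|\le M$. By the Hahn–Banach theorem, this is the norm of $\Psi_w$ on their common kernel $(B/B_{N,M})\mathcal H^1$. Apply the residue theorem. The stated functions $F$ are dense in the ball. ∎

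The next lemma is a form of Laplace's method. Let $\mathcal C\subset\mathbb C_+$ be one of the arcs
$$z(\theta)=iy_0e^{i\theta}\quad\text{or}\quad z(\theta)=t_0+iy_0(1+\theta),$$
where $\theta$ runs over an interval $J\supset[-\frac12,\frac12]$. Put $z_0=z(0)$ and $F_0(z)=y_0/(\pi(z-\bar z_0)^2)$, so that $\|F_0\|_1=1$.

**Lemma 4.6.** *Fix $0<c\le1/4$. Let $h$ be a real function on $J$, $H=h(0)$ and $\kappa>0$. Assume the following.*

*(a) On $J$ we have $|\Theta(z(\theta))|\lesssim e^{h(\theta)}$ and $H-h(\theta)\gtrsim\kappa\theta^2$. For $|\theta|\le c$ we have $H-h(\theta)\asymp\kappa\theta^2$.*

*(b) In the disc $|z-z_0|<2cy_0$, the function $\Theta$ is analytic and $|\Theta|\asymp|e^V|$, where $V$ is analytic and $V(z(\theta))=h(\theta)$ for $|\theta|\le c$.*

*Then*
$$\Big|\int_{\mathcal C}\Theta F\,dz\Big|\lesssim\frac{e^H\|F\|_1}{\sqrt{1+\kappa}}\quad(F\in\mathcal H^1),\qquad\Big|\int_{\mathcal C}\Theta F_0\,dz\Big|\gtrsim\frac{e^H}{\sqrt\kappa}\quad(\kappa\ge\kappa_0).$$
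*The constants, including $\kappa_0$, depend only on those in the assumptions.*

*Proof.* By the embedding theorem, the part $|\theta|>c$ contributes $O(e^{H-c'\kappa}\|F\|_1)$ with $c'>0$. For $|\theta|\le c$ we have $|F(z(\theta))z'(\theta)|\lesssim\|F\|_1$. Integrating the Gaussian bound for $e^h$ gives the first estimate.

For the second, put $q(\theta)=(\Theta e^{-V}F_0)(z(\theta))\,z'(\theta)$. Then $|q(0)|\asymp1$, and Cauchy's inequality gives $|q'|\lesssim1$ on $[-c,c]$. Therefore
$$\int_{-c}^cqe^h\,d\theta=q(0)\int_{-c}^ce^h\,d\theta+O(e^H/\kappa).$$
For large $\kappa$ the first term has modulus $\asymp e^H/\sqrt\kappa$ and dominates both errors. ∎

To verify the assumptions, we write $-\log|B_{N,M}(z)|$ as the sum over the zeros $\mu$ of
$$g(z,\mu)=\frac12\log\Big(1+\frac{4\operatorname{Im}z\operatorname{Im}\mu}{|z-\mu|^2}\Big),\qquad|\nabla_\mu g|=\frac{2\operatorname{Im}z}{|z-\mu||z-\bar\mu|}.\tag{4.5}$$
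We compare this sum with an integral, using the intervals $I_k=[2\pi(k-1),2\pi k]$ and $I_{-k}=-I_k$, $k\ge1$.

### 4.3. Proof of Theorem 4.1

Here $\delta=0$. Put $\kappa=\gamma(1-\gamma)L$. In steps **a** and **b** we assume
$$N(1+1/L)\le M\le N^2.\tag{4.6}$$

**a. Estimate of the Blaschke product.** Put
$$\rho=2\pi\sqrt{NM},\qquad E=\{t\in\mathbb R:|t|\le2\pi N\ \text{ or }\ |t|\ge2\pi M\}.$$
Let $p_z(t)=\operatorname{Im}z/(\pi|z-t|^2)$ and $\omega(z)=\int_Ep_z(t)\,dt$. We claim that
$$\log|\Theta(z)|=\omega(z)\log\rho+O(1)\tag{4.7}$$
on the semicircle $\mathcal C=\{|z|=\rho\}\cap\mathbb C_+$ and in the disc $|z-i\rho|\le\rho/2$.

For such $z$ and $t\in E$, condition (4.6) gives $|z-t|\gtrsim(\rho+|t|)/L$. If $t\in I_k\subset E$, then
$$|\mu_k-t|\lesssim\log(2+|t|)\lesssim\frac LN(\rho+|t|)\lesssim\frac{L^2}N|z-t| .$$
In particular, $\mathcal C$ separates the zeros as Lemma 4.5 requires, and $\Theta$ is analytic in the disc. By (4.5),
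$$g(z,\mu_k)=\big(1+O(L^2/N)\big)\int_{I_k}p_z(t)\big(\log(2+|t|)+O(1)\big)\,dt .$$
The exceptional zeros and the omitted intervals contribute $O(1)$. Moreover,
$$\int_{\mathbb R}p_z(t)\Big|\log\frac{2+|t|}\rho\Big|\,dt\lesssim1,$$
because the logarithm is bounded for $\rho/4\le|t|\le4\rho$, while $p_z(t)\lesssim\rho/(\rho^2+t^2)$ elsewhere. Since $\log\rho\lesssim L$, summation over $k$ proves (4.7).

**b. The saddle point.** The inversion $z\mapsto\rho^2/\bar z$ interchanges the two parts of $E$. So the normal derivative of $\omega$ vanishes on $\mathcal C$, and $L\omega=\operatorname{Re}V$ for an analytic function $V$ which is real on $\mathcal C$.

On $\mathcal C$ the two parts of $E$ have equal harmonic measure. With $\alpha=\tan(\pi\gamma/2)=2\sqrt{NM}/(M-N)$, this gives
$$h(\theta):=L\omega(i\rho e^{i\theta})=\frac{2L}\pi\arctan(\alpha\cos\theta),\qquad H=h(0)=\gamma L .$$
Thus $\omega\le\gamma$ on $\mathcal C$, and $\omega\le3\gamma$ in the disc by Harnack's inequality. As $\gamma\log(\rho/N)\lesssim1$, we may replace $\log\rho$ by $L$ in (4.7). Next,
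$$H-h(\theta)=\frac{2L}\pi\int_{\cos\theta}^1\frac{\alpha\,dt}{1+\alpha^2t^2}.$$
The integrand is at least $\alpha/(1+\alpha^2)=\frac12\sin\pi\gamma\asymp\gamma(1-\gamma)$. For $t\ge1/2$ it is at most four times this number. Hence Lemma 4.6 applies with $c=1/4$.

Take $\Gamma=\mathcal C\cup[-\rho,\rho]$ in Lemma 4.5. The segment contributes at most $1$, and $H\ge\kappa$. We obtain the upper bound in (4.1). After enlarging $\kappa_0$, we also obtain the lower bound for $\kappa\ge\kappa_0$.

**c. The remaining cases.** The right side of (4.1) is $\asymp1$ for $M\ge N^2$, and $\asymp N$ for $M<N(1+1/L)$. The upper bound in these ranges follows from monotonicity and (4.4). In both ranges $\kappa\lesssim1$, so we may assume that $\kappa\ge\kappa_0$ implies (4.6).

It remains to prove the lower bound for $\kappa<\kappa_0$. If $\gamma\le1/2$, then $N^\gamma\le e^{2\kappa_0}$ and (4.4) suffices.

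If $\gamma>1/2$, increase $M$ to the first $M'$ for which $\kappa\ge\kappa_0$. Each step changes $\kappa$ by $O(L/N)$. So at $M'$ we have $\kappa\le\kappa_0+1$ and, for large $N$, still $\gamma>1/2$. Hence $1-\gamma\lesssim1/L$ at $M'$. Step **b** now gives $\mathcal L_1(N,M)\ge\mathcal L_1(N,M')\gtrsim N$. ∎

### 4.4. Proof of Theorem 4.2

We may assume $s_0<s_T$. We first treat $s_0\le s\le s_T+1$. Put
$$t_0=\pi(N+M),\qquad a=\pi(M-N)=\pi sL,\qquad y_1=2L/\delta .$$

**a. Estimate of the Blaschke product.** Define
$$v(\zeta)=\frac1{2\pi}\int_{|t|>a}g(\zeta,t+iL)\,dt-\delta\operatorname{Im}\zeta .$$
We claim that
$$\log|\Theta(\pm t_0+\zeta)|=v(\zeta)+O(1),\qquad|\operatorname{Re}\zeta|\le a/2,\quad0<\operatorname{Im}\zeta\le y_1.\tag{4.8}$$
The two signs are treated alike, so let $z=t_0+\zeta$. By (4.5), the zeros other than $\mu_k$ with $N/2\le k\le2N$ contribute $O(L^2/N)$. So does the part $|t|\gtrsim N$ of the integral.

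For the remaining zeros of $B_{N,M}$ and $t\in I_k$, we have $|t-t_0|\ge a$ and $\mu_k=t+iL+O(1)$. The gradient formula in (4.5) gives
$$|g(z,\mu_k)-g(z,t+iL)|\lesssim\frac L{(t-t_0)^2}.$$
Averaging over $I_k$ and summing, we get a total error $O(L/a)=O(1)$. This proves (4.8).

**b. The saddle point.** The function $v$ is harmonic for $|\operatorname{Re}\zeta|<a$ and even in $\operatorname{Re}\zeta$. It is therefore the real part of an analytic function which is real on the imaginary axis.

Put $f(y)=v(iy)$. Then $f(0)=0$ and
$$f'(y)=\frac1\pi\arctan\frac{y+L}a-\frac1\pi\arctan\frac{y-L}a-\delta,$$
$$-f''(y)=\frac{4aLy}{\pi(a^2+(y+L)^2)(a^2+(y-L)^2)} .$$
So $f$ is strictly concave on $[0,\infty)$, and
$$H:=\max f=\int_0^\infty(f')_+\,dy=\beta(s)L .$$
The number $f'(0)=\frac2\pi\arctan\frac1{\pi s}-\delta$ is positive exactly when $s<s_T$. In particular, $\beta(s)=0$ for all $s\ge s_T$.

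Suppose $s<s_T$, and let $y_0>0$ be the maximum point. Since $\int_{\mathbb R}g(iy,t+iL)\,dt=2\pi\min(y,L)$, we have $f(y)\le L-\delta y$. Hence $H\le L$ and $y_0\le y_1/2$. On $(0,y_1]$ we have $-f''(y)\asymp y/L^2$. Integrating from $y_0$ gives
$$f'(0)\asymp\frac{y_0^2}{L^2},\qquad H-f(y)\asymp\frac{(y-y_0)^2(y+2y_0)}{L^2},\quad0\le y\le y_1 .$$
Taking $y=0$ and using $f'(0)\asymp s_T-s$, we obtain
$$H\asymp y_0^3/L^2\asymp L(s_T-s)^{3/2}.$$
This is the second relation in (4.2).

For $h(\theta)=f(y_0(1+\theta))$ we also obtain $H-h(\theta)\asymp H\theta^2(3+\theta)$. Thus Lemma 4.6 applies to both segments $\pm t_0+i(0,y_1]$, with $\kappa=H$ and $c=\frac14\min(1,\pi s_0\delta)$.

**c. The contour.** Let $\Gamma$ be the boundary of the rectangle $[-t_0,t_0]\times[0,y_1]$. It satisfies the condition of Lemma 4.5. On the bottom side $|\Theta|=1$. On the top side $|\Theta|\le N^{-2}/|B|\lesssim1/N$ by (2.2). So these two sides contribute $O(\|F\|_1)$.

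If $s\ge s_T$, then $f\le0$ and $\Theta$ is bounded on the vertical sides. The embedding theorem and (4.4) give $\mathcal L_T\asymp1$. By monotonicity, this extends to $s>s_T+1$.

If $s<s_T$, Lemma 4.6 gives $\mathcal L_T\lesssim e^H/\sqrt{1+H}$. For the reverse bound, use $F_0$ with $z_0=t_0+iy_0$. On the left side $|F_0|\lesssim L/N^2$ and $|\Theta|\lesssim N$, so that side contributes $O(1)$. For large $H$, the right side contributes $\gtrsim e^H/\sqrt H$ in modulus and dominates the rest. For bounded $H$ we use (4.4). ∎

### 4.5. Proof of Theorem 4.4 (i)

Conditions (4.3) force $M\ge N$. By Corollary 3.3, $w$ is interpolated by a function $W$ such that both $W$ and $f=1-W$ are bounded by some $K_1=K_1(K)\ge2$.

**a. From the zeros to a segment.** We show that, for a fixed $c>0$ and all $N\ge N_K$,
$$|f(t+iL)|\le e^{-c\ell},\qquad\pi N\le t\le3\pi N/2.\tag{4.9}$$
Let $z=t+iL$, let $k$ be an integer nearest to $t/2\pi$, and put $n=1+\lfloor c\ell\rfloor$. The nodes $\nu_j=\mu_{k+j}$, $0\le j<n$, satisfy
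$$|f(\nu_j)|\le e^{-\ell},\qquad|z-\nu_j|\le C_1n,\qquad|\nu_i-\nu_j|\ge|i-j|.$$
The moduli of the Lagrange basis polynomials at $z$ therefore add up to at most
$$\sum_{j}\frac{(C_1n)^{n-1}}{j!\,(n-1-j)!}\le(2eC_1)^{n-1}.$$

Choose $c\le1/4$ so small that $c\log(2eC_1)\le1/2$, and that $4C_1n/L\le e^{-2}$ for large $N$. Hermite's remainder formula on the circle of radius $L/2$ about $z$ gives
$$|f(z)|\le(2eC_1)^{n-1}e^{-\ell}+K_1\Big(\frac{4C_1n}L\Big)^n\le e^{-\ell/2}+O\Big(\frac{K_1e^{-c\ell}}L\Big).$$
As $\ell\ge\log2$, we have $e^{-\ell/2}\le2^{-1/4}e^{-c\ell}$, and (4.9) follows.

**b. Comparison at one point.** Put
$$\varepsilon=\tfrac c2\log2,\qquad y=C_2M/L,\qquad z=5\pi N/4+i(L+y).$$
For large $N$ we have $y\le M$. Then (4.5) gives $g(z,\mu_k)\gtrsim yL/M^2$ for $M<k\le2M$. Since $W$ vanishes at these points, $|W(z)|\le K_1e^{-c'C_2}$. Fix $C_2=C_2(K)$ so large that $|f(z)|\ge e^{-\varepsilon}$.

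In the half-plane $\operatorname{Im}z>L$, the segment in (4.9) has harmonic measure $\omega=\frac2\pi\arctan\frac{\pi N}{4y}$ at $z$. The two-constants theorem yields
$$-\varepsilon\le-c\ell\omega+(1-\omega)\log K_1 .$$
Since $\varepsilon\le c\ell/2$, it follows that
$$\frac{c\ell}2\cdot\frac\omega{1-\omega}\le\varepsilon+\log K_1 .$$
Finally, $\omega/(1-\omega)\asymp N/y=NL/(C_2M)$. Hence $M\ge c_K\ell NL$. ∎

## 5. Explicit weights

We now prove Theorem 4.4 (ii) by explicit formulas. They are built from the Blaschke tail
$$b_M(z)=\prod_{|k|>M}\frac{1-z/\mu_k}{1-z/\bar\mu_k}.$$
Its values are the weights of the classical projection method; see [7] and [4, Theorem 2.1]. If $M\ge4N$ and $\mu\in\Lambda_N+i\sigma$, then summing over the factors gives
$$|1-b_M(\mu)|\lesssim\frac{N\log M}M,\qquad\log\frac1{|b_M(\mu)|}\lesssim\frac{L\log M}M.\tag{5.1}$$
In both constructions we set $w(\lambda)=W(\lambda+i\sigma)$ and bound $\|S_w\|$ by Corollary 3.3.

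**a. The case $\eta<1/N$.** Here $\ell=L$. Take $M=\lceil NL^2\rceil$ and
$$W(z)=1-\prod_{\mu\in\Lambda_N+i\sigma}\frac{1-b_M(z)/b_M(\mu)}{1-\overline{b_M(\mu)}\,b_M(z)} .$$
Then $w\in\mathcal W(N,M)$. Each factor is bounded by $1/|b_M(\mu)|$. By (5.1), $\log\|1-W\|_\infty\lesssim NL\log M/M\lesssim1$.

**b. The case $\eta\ge1/N$.** Here $\eta=e^{-\ell}$. Put $\varepsilon=1/(12\ell)$ and $M=\lceil C_3\ell NL\rceil$. If $C_3$ is a large constant, (5.1) gives $|1-b_M|\le\varepsilon$ on $\Lambda_N+i\sigma$. Set
$$W(z)=1-\exp\Big(1-\frac{1+\varepsilon}{1+\varepsilon-b_M(z)}\Big).$$
This function vanishes at the zeros of $b_M$. The denominator has real part at least $\varepsilon$, so $\|1-W\|_\infty\le e$. On $\Lambda_N+i\sigma$ the denominator also has modulus at most $2\varepsilon$. Therefore, on this set,
$$|1-W|\le e^{1-1/(4\varepsilon)}=e^{1-3\ell}\le\eta .$$
This completes the proof of Theorem 4.4. ∎

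**c. Comparison with [3].** The weights of [3] are cut off at $|\lambda|=R_n$, and for $|\lambda|<n$ they equal $\exp\big(il_n\log\frac{n+\lambda}{n-\lambda}\big)$. The parameters satisfy $l_n^2/n\to0$, $R_n/n\to\infty$ and $R_ne^{-\pi l_n/2}\to0$.

For fixed $\eta>0$, these weights are within $\eta$ of $1$ up to $N\asymp\eta n/l_n$, while $M\asymp R_n$. With $l_n=\log n$ this gives
$$M\asymp\frac{R_n}n\cdot\frac1\eta\,N\log N,$$
where $R_n/n$ may tend to infinity arbitrarily slowly. By Theorem 4.4, the first factor can be removed and $1/\eta$ can be replaced by $\log(1/\eta)$. No summation method on $\mathcal M$ achieves a smaller order.
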